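# Modular Wiring Minimizes the Firing Cost of Self-Sustained Activity in Strongly Coupled Excitation-Inhibition Threshold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Simulations suggest that rewiring a random excitation-inhibition network into dense modules saves spikes as well as wire. We prove this, and identify the optimal architecture, for two-state threshold neurons with unscaled, inhibition-dominated synapses, no delays, and equal mean durations of excitation and inhibition. The network has a fixed number of patches of $n$ neurons. Its synapses are drawn once, from any matrix of connection probabilities with positive diagonal and entries at most $p<1$. As $n\to\infty$, activity launched with order $\log n$ spikes and reaching every patch sustains itself over times $n^{o(1)}$ and obeys an explicit macroscopic law. Modular rewiring strictly lowers the firing rate and strictly raises the relative response to input. For a given number of synapses per neuron, we find a sharp lower bound on the mean rate. Among symmetric architectures, only the modular ones attain it in every patch from every such launch. On a cortical sheet, the architecture with the shortest wires can fire about 3.63 times as much as square modules, whose wires are only 1.39 times as long.

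**Key words:** neural network, cost-efficiency, modular network, self-sustained activity, Turán's theorem

# Introduction

A neural circuit pays for its wires and for its spikes [1–3]. The first cost explains why most connections are short. It does not by itself explain modules, since the shortest wiring connects each neuron to its nearest neighbors and has no boundaries. Accounts of modularity therefore add a second requirement, such as stability or task performance [4,5].

Liang, Wang and Zhou [6] found evidence that the cost of spikes could be this requirement. They simulated a self-sustained excitation-inhibition (E-I) network and rewired it into modules while keeping the number of synapses fixed. The wiring cost and the firing rate both fell, and the response to weak stimuli grew. Their "less is more" effect leaves two questions open. The first is why the rate changes at all. Rewiring preserves the mean input of every neuron, so classical balanced-state theory [7] predicts no change. Neither do the field equations of [6,8], unless two effective parameters are re-estimated from simulations (Eq. (S2.9) of [6]). The second question is whether modules are special, or whether another arrangement of the same synapses would do better.

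Self-sustained activity with strong synapses has been studied by simulation and mean-field approximation [9,10], as have modular E-I networks [11]. Logarithmic scaling at strong coupling appears in the diffusion theory of [12]. On the rigorous side, Einarsson et al. [13] treated a single wave of activation on a random E-I graph, in which active vertices never recover. In equilibrium statistical mechanics, disjoint cliques minimize the partition functions of hard-core and antiferromagnetic models [14,15]. Those theorems are analogues of ours, but they do not apply to a directed network with synapses of both signs.

Here we answer both questions for threshold neurons with fixed synaptic strengths, in the limit of large patches. We derive the macroscopic law of the network from its microscopic dynamics, with no fitted parameter. The law gives the firing rate along the whole rewiring path of [6]. It also reduces the search for the cheapest architecture to a convexity inequality and a problem of Turán type [16,17], whose solution is the modular network. Our neurons are simpler than the integrate-and-fire neurons of [6], and we do not treat the avalanche statistics studied there.

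# Results

**From random network to modular network**

There are $M$ patches of $n$ neurons. Each neuron is independently excitatory or inhibitory, with probabilities $f_E,f_I>0$. Its outgoing synapses have weight $w_E>0$ or $w_I<0$ accordingly. We assume that inhibition dominates:

$$\mu:=-(f_Ew_E+f_Iw_I)>0 .$$

An *architecture* is an $M\times M$ matrix $P$ with $0\le P_{ml}\le p<1$ and $P_{mm}>0$. A neuron in patch $l$ projects to a different neuron in patch $m$ with probability $P_{ml}$. The synapses are independent of each other and of the cell types, and they never change.

Write $L=\log n$. A spike makes a neuron *active* for an exponential time of mean 1, which we call its pulse. The input $u_i$ of neuron $i$ is $hL$ plus the total weight of its synapses from active neurons. Here $h\ge0$ is a tonic stimulus. The neuron fires at rate $\nu>0$ while $u_i>u_{th}$, where $u_{th}\ge0$, unless it is active or has fired within a refractory period $\tau_r>0$. For $h=0$ there is no external input, and silence is absorbing.

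This is a two-state network of the kind used in [7,18]. Its threshold is that of the conductance-based neuron of [6] with the voltage replaced by its instantaneous equilibrium. The correspondence is $w_a=\Delta g_a(V_a^{rev}-V_{th})$ for $a=E,I$, and $u_{th}=V_{th}-V_{rest}$. The parameters of [6] give $w_E=25$, $w_I=-150$ and $\mu=10$.

Let $x_m(t)$ be the number of active neurons in patch $m$, divided by $L$. A state $x\in[0,\infty)^M$ is *admissible* if $\mu(Px)_m>h$ for all $m$. For $h=0$ this says only that the activity reaches every patch. A *launch* is an admissible state $x^0$. At time 0 we make $\lfloor x_m^0L\rfloor$ neurons of patch $m$ fire, chosen independently of types and synapses.

All these parameters stay fixed as $n\to\infty$, and "with high probability" (w.h.p.) means with probability tending to 1. We observe the network for a time $T=T_n\to\infty$ with $T_n=n^{o(1)}$, and measure the firing cost by

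$$R_m=\frac{\text{number of spikes in patch }m\text{ during }(0,T]}{LT},\qquad \bar R=\frac1M\sum_mR_m .$$

The mean rate of a neuron in patch $m$ is thus $R_m\log n/n$. The results are expressed through

$$J(\theta,q)=-\sum_{a=E,I}f_a\log\left(1-q+qe^{\theta w_a}\right),\qquad \Gamma(q)=\max_{\theta\ge0}J(\theta,q). \tag{1}$$

In the rewired network of [6], the patches are the modules. With overall density $P_c$ and rewiring probability $P_r$, the diagonal and off-diagonal entries of $P$ are

$$p_{in}=P_c\big(1+(M-1)P_r\big),\qquad p_{out}=P_c(1-P_r).$$

Put $\mathcal J(\theta)=J(\theta,p_{in})+(M-1)J(\theta,p_{out})$.

**Theorem 1 (less is more).** *Let $M\ge2$ and $0<MP_c=p<1$. For every $P_r\in[0,1]$, every launch and every $m$, the cost $R_m$ converges in probability to*

$$R^*(h)=\min_{\theta>0:\ \mathcal J(\theta)>0}\frac{1+\theta h}{\mathcal J(\theta)} . \tag{2}$$

*The self-sustained rate $R^*(0)=1/\max\mathcal J$ is strictly decreasing in $P_r$. The relative response $\frac{d}{dh}\log R^*(h)\big|_{h=0+}$ equals the maximizer of $\mathcal J$ and is strictly increasing in $P_r$.*

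The wiring cost decreases with $P_r$ as well (Eq. (S1.8) of [6]), so every step of the rewiring improves all three quantities. Complete rewiring divides the self-sustained rate by $\Gamma(p)/[M\Gamma(p/M)]$. This factor tends to infinity as $p\to1$, because $J(\theta,1)=\mu\theta$ is unbounded.

**Effect of shared input in a single module**

The mechanism is visible in one module of density $q$ with $h=0$. When $xL$ neurons are active, about $n^{1-\Gamma(q)x}$ neurons are above threshold. If this number is a positive power of $n$, new spikes arrive almost at once. If it is a negative power, none arrive. The activity is therefore held at $x=1/\Gamma(q)$.

Near balance, as $\mu\to0$ with $\sigma^2=\sum_af_aw_a^2$ of order one, Taylor expansion of (1) gives

$$\Gamma(q)\sim\frac{\mu^2}{2\sigma^2}\,\frac{q}{1-q}. \tag{3}$$

The factor $1-q$ is the fraction of the input variance that two neurons do not share. Inhibitory feedback cancels the shared part, as in [19,20]. The unshared part determines how far the most excited neurons lie above the average, and hence how much ongoing activity is needed to hold them at threshold. Rewiring converts unshared input into shared input. A theory based on mean inputs cannot detect this.

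**Modules are the optimal architecture**

An architecture has *budget* $d$ if all its row and column sums equal $pd$, where $d$ is a positive integer. Each neuron then sends and receives about $pdn$ synapses. The architecture is *modular* if the patches fall into groups of $d$, with $P_{ml}=p$ within a group and $P_{ml}=0$ between groups. Put

$$R_{\min}=\frac1{d\,\Gamma(p)} .$$

**Theorem 2 (optimality of modules).** *Let $h=0$, let $P$ have budget $d$, and let $\varepsilon>0$.*

*(a) For every launch, w.h.p.*

$$\sum_l\Gamma(P_{ml})R_l\ge1-\varepsilon\quad\text{for all }m,\qquad\text{and}\qquad\bar R\ge R_{\min}-\varepsilon. \tag{4}$$

*If some entry of $P$ lies strictly between $0$ and $p$, then w.h.p. $\max_mR_m\ge R_{\min}+c$. If every column has such an entry, then w.h.p. $\bar R\ge R_{\min}+c$. The constant $c>0$ does not depend on the launch.*

*(b) If $P$ is modular, then $R_m\to R_{\min}$ in probability for every launch and every $m$.*

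*(c) Let $P=pA$, where $A$ is a symmetric 0–1 matrix. Let $\alpha$ be the largest number of patches with no connections between any two of them. Then w.h.p.*

$$\bar R\le\frac{\alpha}{M\,\Gamma(p)}+\varepsilon \tag{5}$$

*for every launch, and $\bar R\to\alpha/[M\Gamma(p)]$ in probability for some launch.*

*(d) Suppose that $P$ in (c) is not modular. Then $\alpha>M/d$, and there is $c>0$ with the following property. Every state $x\ge0$ with $\Gamma(p)Ax=\mathbf 1$, including the uniform state $R_{\min}\mathbf 1$, is a limit of launches for which w.h.p. $\bar R\ge R_{\min}+c$.*

*Consequently, a symmetric architecture with budget $d$ has $R_m\to R_{\min}$ for every patch and every launch if and only if it is modular.*

Parts (a) and (d) express two different principles. Part (a) favors concentrating synapses at the highest available density. Part (d) favors transitive connections: if a patch is connected to two others, those two should be connected to each other. Otherwise they can fire together while jointly suppressing the first, and the network settles in a more expensive state. By (4), the states listed in (d) are the only rate profiles at which the bound could be attained.

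The conclusion is stable among the architectures of part (c). Suppose that the largest cost $\alpha/[M\Gamma(p)]$ is at most $(1+\beta)R_{\min}$. Then changing at most $3\beta Md$ entries of $P$ turns it into a union of modules, possibly of unequal sizes (see Method). Since $P$ has $Md$ nonzero entries, the relative change is at most $3\beta$, whatever the number of patches.

**Wiring cost and firing cost on a cortical sheet**

Place the patches on a $G\times G$ grid on the unit torus. The wiring cost is the mean length of a synapse. As in [6], the spike-transmission cost weights each spike by the total length of the outgoing synapses of its neuron.

We compare two architectures in which a neuron innervates an area $d/M\approx k^{-2}$ at density $p$. In the first, this area is a disc centered on the neuron. In the second, the torus is divided into $k^2$ square modules. We let $n\to\infty$, then $G\to\infty$ through multiples of $k$, and then $k\to\infty$.

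**Corollary.** *Let $h=0$. Take each running cost at its worst launch, and divide each cost by the lower bound valid for all architectures with the same budget. The limits are:*

| Architecture | Wiring | Firing | Spike transmission |
|---|---|---|---|
| Discs | $1$ | $2\pi/\sqrt3\approx3.63$ | $\approx3.63$ |
| Square modules | $\approx1.39$ | $1$ | $\approx1.39$ |

Local connectivity alone therefore does not guarantee economical firing. Module boundaries do, at the price of 39% more wire.

**Macroscopic theory of the network**

Both theorems follow from one law, valid for every architecture. For admissible $x$, define

$$F_m(x)=\max_{\theta\ge0}\Big[\sum_lJ(\theta,P_{ml})x_l-\theta h\Big], \tag{6}$$

and let $\theta_m(x)$ be the maximizer. About $n^{1-F_m(x)}$ neurons of patch $m$ are above threshold. In informal notation, with $r_m$ the scaled firing rate, the law is

$$\dot x_m=-x_m+r_m,\qquad r_m\ge0,\qquad F_m(x)\ge1,\qquad r_m\,(F_m(x)-1)=0. \tag{7}$$

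Complementarity conditions also describe semi-balanced networks [21]. There they constrain the mean input, whereas (7) constrains its extreme tail. The precise statement is as follows.

**Theorem 3 (macroscopic law).** *Fix an architecture, $h\ge0$ and a launch. There is a compact set $\mathcal K$ of admissible states such that, for each $\varepsilon>0$ and some $\delta=\delta(\varepsilon)>0$, the following hold w.h.p. throughout $[0,n^\delta]$.*

*(i) The state $x(t)$ stays in $\mathcal K$, and no neuron fires twice.*

*(ii) After the launch, patch $m$ emits a spike only when $F_m\le\min\{1,F_1,\dots,F_M\}+\varepsilon$.*

*(iii) The total time during which $\min_mF_m<1-\varepsilon$ is less than $\varepsilon$.*

*(iv) For $g=1$ and for $g=F_m$, and whenever $0\le t-s\le1$,*

$$\Big|\frac1L\sum_{r}g(x(r-))-\int_s^tg(x(r))\,x_m(r)\,dr\Big|\le\varepsilon,$$

*where the sum runs over the times $r\in(s,t]$ at which a pulse ends in patch $m$.*

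The law also bounds the sensitivity of every architecture. Since $\partial F_m/\partial h=-\theta_m$, a small stimulus multiplies the expected number of neurons above threshold by $n^{\theta_mh+o(h)}$. At $h=0$ the gain $\theta_m(x)$ is at most the maximizer of $J(\cdot,p)$, and modular networks attain this value (see Method). They thus have the largest possible gain together with the smallest possible firing cost.

# Conclusion and Discussion

In strongly coupled E-I threshold networks, the "less is more" effect of [6] is a theorem, and it is part of an optimality principle. For a fixed budget of synapses, no architecture in our class fires less than the modular one. No other symmetric architecture matches it in every patch from every launch. Wiring economy explains why connections are local, and in this model firing economy explains why they close into modules.

No parameter is tuned to a critical point in these results. The saving of spikes and the gain in sensitivity come from shared input alone. This mechanism need not account for the whole effect seen in [6]. At their module density $p=0.17$, Eq. (3) predicts a saving by a factor of only about 1.2, and the synchronous bursts in their simulations may supply the rest.

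The restrictions matter. We neglect membrane integration and delays, give excitation and inhibition the same mean duration, and let connection probabilities ignore cell type. The number of patches is arbitrary but fixed. The large parameter is $\log n$, so the formulas are not numerical predictions for modules of 500 neurons. Persistence is proved for a power of $n$, not forever. Finally, Theorem 2(d) shows that arbitrarily small changes of the launch raise the cost of a non-modular network by a fixed amount. It does not show that intrinsic noise alone does so. Extending the law to slow inhibition and integrate-and-fire dynamics, where avalanches appear, remains open.

# Method

Constants $c,C>0$ may depend on the fixed parameters but not on $n$.

**Properties of the exponent**

For $0<q<1$, the function $J(\cdot,q)$ is strictly concave and vanishes at 0. Its derivative is $\mu q$ at 0 and tends to $-f_Ew_E$ at infinity. It therefore has a unique positive maximizer. With $y_a=e^{\theta w_a}-1$ and $\theta>0$,

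$$\partial_q^2J=\sum_a\frac{f_ay_a^2}{(1+qy_a)^2}>0,\qquad \partial_q^2\partial_\theta J=\sum_a\frac{2f_aw_ay_a(1+y_a)}{(1+qy_a)^3}>0, \tag{8}$$

since $w_a$ and $y_a$ have the same sign. Both $J$ and $\partial_\theta J$ vanish at $q=0$. Hence, for $0<q<q'<1$ and $\theta>0$,

$$J(\theta,q)<\frac q{q'}J(\theta,q'),\qquad \partial_\theta J(\theta,q)<\frac q{q'}\partial_\theta J(\theta,q'),\qquad \Gamma(q)<\frac q{q'}\Gamma(q'). \tag{9}$$

For admissible $x$, the bracket in (6) is likewise strictly concave, with positive slope at 0 and negative slope at infinity. So $\theta_m$ and $F_m$ are positive and continuous. For $h=0$, (9) shows that the slope is nonpositive at the maximizer of $J(\cdot,p)$, and zero if all entries of $P$ are 0 or $p$. This proves the bound on the gain.

We next construct $\mathcal K$. Since $\log(1+qy)\le qy$, there is $\theta_0>0$ with $J(\theta_0,q)\ge\theta_0\mu q/2$ for all $q$. Thus $F_m(x)\ge\theta_0(\mu P_{mm}x_m/2-h)$. Choose $B>1+\max_mx_m^0$ such that

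$$x_m\ge B-1\ \Longrightarrow\ F_m(x)>2. \tag{10}$$

Also $J(\theta,p)\le\theta\mu p$, and $J(\theta,p)\le0$ beyond some $\theta_1$. By (9), $F_m(x)\le\theta_1(\mu(Px)_m-h)$. We can therefore choose $b>0$ such that $\mu(Px^0)_m-h\ge2b$ for all $m$ and

$$F_m(x)\ge\tfrac12\ \Longrightarrow\ \mu(Px)_m-h\ge2b. \tag{11}$$

Set $\mathcal K=\{x\in[0,B]^M:\ \mu(Px)_m-h\ge b\text{ for all }m\}$. On this set,

$$\sum_{l:\,P_{ml}>0}x_l\ge b/\mu. \tag{12}$$

**Probability of crossing the threshold**

In this subsection we condition on the cell types. For a set $S$ of neurons, let $S_l$ be its part in patch $l$, let $X_{l,a}$ be the number of type-$a$ neurons in $S_l$, and put $x_l=|S_l|/L$. Write $u_i(S)$ for the input that a neuron $i\notin S$ of patch $m$ receives when the active set is $S$. With $\Lambda(s,q)=\log(1-q+qe^s)$,

$$\mathbb E\,e^{\theta u_i(S)}=n^{-\Psi(\theta)},\qquad \Psi(\theta)=-\theta h-\frac1L\sum_{l,a}X_{l,a}\Lambda(\theta w_a,P_{ml}).$$

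Put $\hat F_m(S)=\sup_{\theta\ge0}\Psi(\theta)$. Call $S$ *typical* if $x\in\mathcal K$ and $|X_{l,a}/L-f_ax_l|\le\eta$ for all $l,a$, where $\eta>0$ is small.

For typical $S$, the function $\Psi$ and its derivatives differ by $O(\eta)$ from those of the bracket in (6), on bounded intervals. So $\Psi'(0)\ge b/2$ and $\Psi''$ is bounded. By (12), $\Psi'$ is negative at some fixed large $\theta$. The maximizer $\hat\theta$ therefore lies in a fixed compact subset of $(0,\infty)$, and

$$|\hat F_m(S)-F_m(x)|\le C\eta. \tag{13}$$

Let $\rho=1-e^{-\tau_r}$.

**Lemma.** *There is $c_0>0$ such that the following hold for all small $\eta$, uniformly over typical sets $S,S'$ that do not contain $i$.*

*(a)* $n^{-\hat F_m(S)-o(1)}\le\mathbb P(u_i(S)>u_{th})\le n^{-\hat F_m(S)}$.

*(b) If $|S_l\setminus S'|\ge\rho|S_l|-\eta L$ for all $l$, then*

$$\mathbb P\big(u_i(S)>u_{th},\ u_i(S')>u_{th}\big)\le n^{-\hat F_m(S)/2-\hat F_m(S')/2-c_0}.$$

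*(c) W.h.p., simultaneously for all $m$ and all typical $S$ with $\hat F_m(S)\le1-\eta$, at least $n^{1-\hat F_m(S)-\eta/2}$ neurons $j\notin S$ of patch $m$ have $u_j(S)>u_{th}$.*

*Proof.* (a) The upper bound is Chernoff's inequality, as $u_{th}\ge0$. For the lower bound, tilt the law of $u=u_i(S)$ by $e^{\hat\theta u}$. Under the tilted law, $u$ is a centered sum of independent bounded variables. Its variance is of order $L$, by (12). The Berry–Esseen theorem gives tilted probability at least $c$ to $\{u_{th}<u\le\sqrt L\}$. Undoing the tilt gives the lower bound $c\,e^{-\hat\theta\sqrt L}n^{-\hat F_m(S)}$.

(b) Let $\theta,\theta'$ be the maximizers for $S,S'$. The probability is at most

$$\mathbb E\exp\big(\tfrac12\theta u_i(S)+\tfrac12\theta'u_i(S')\big).$$

Consider the contribution to the logarithm of a neuron with weight $w$ and connection probability $q$. If it lies in $S\cap S'$, convexity bounds this contribution by $\frac12\Lambda(\theta w,q)+\frac12\Lambda(\theta'w,q)$. If it lies in $S'\setminus S$, the bound is $\frac12\Lambda(\theta'w,q)$. If it lies in $S\setminus S'$ and $q>0$, strict convexity gives

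$$\Lambda(\theta w/2,q)\le\tfrac12\Lambda(\theta w,q)-c.$$

By (12), there are at least $(\rho b/\mu-M\eta)L$ neurons of this last kind. Summing proves (b).

(c) For each $S$ the count is binomial. By (a), its mean is at least $n^{1-\hat F_m(S)-\eta/4}\ge n^{3\eta/4}$. It falls below half its mean with probability at most $\exp(-n^{3\eta/4}/8)$. There are only $e^{O(L^2)}$ typical sets, so a union bound applies. ∎

**Derivation of the macroscopic law**

We prove Theorem 3. Give each neuron an independent Poisson clock of rate $\nu$ and an independent list of pulse lengths. A neuron fires when its clock rings, if it is above threshold, inactive and not refractory. Let $S(t)$ be the active set, and write $\hat F_m(t)=\hat F_m(S(t-))$.

Choose $\eta<c_0/4$ small in terms of $\varepsilon$, and then $\eta'$ small in terms of $\eta$. Finally let $T=n^\delta$, with $\delta<\eta/2$ small enough for the union bounds below. Call the history *good* as long as the following hold.

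* **G1.** No neuron has fired twice, counting the launch as a spike.
* **G2.** The active set is typical.
* **G3.** At time $\tau_r$ after each spike time $s>0$, at least $\rho|S_l(s-)|-\eta L$ of the pulses of $S_l(s-)$ have ended, for every $l$.
* **G4.** $\int_0^tn^{1-\hat F_m(r)}dr<n^{3\eta}$ for every $m$.
* **G5.** Each spike in patch $m$ after the launch occurred with $\hat F_m\le\min\{1,\hat F_1,\dots,\hat F_M\}+4\eta$.
* **G6.** Each pulse ended with $\min_m\hat F_m\ge1-4\eta$.

These conditions involve only spikes, pulse ends and cell types. Let $\zeta$ be the first time one of them fails, or $T$ if that is smaller. We show that each fails at $\zeta$ with probability $o(1)$.

*Step 1: counting events, and G3.* Before $\zeta$, pulses of type $a$ in patch $l$ end at rate $X_{l,a}\le BL$. For bounded $g$, the compensated sum of $g(x(r-))$ over these events is a martingale. Its jumps are bounded and its predictable variance is $O(L)$ per unit time. By Freedman's inequality [22], its oscillation on a given unit interval exceeds $\eta'L$ with probability at most $2n^{-c(\eta')}$. A union bound over the intervals gives (iv) up to $\zeta$, with error $C\eta'$, and also for each cell type separately.

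In any interval, spikes outnumber pulse ends by at most $MBL+1$. Up to $\zeta$ there are thus w.h.p. at most $CL$ events per unit time, and the expected number of spikes is at most $CLT$.

At a spike time, the remaining pulse lengths are independent exponentials. By Hoeffding's inequality, that spike leads to a violation of G3 with probability at most $Mn^{-2\eta^2/B}$. The sum over spikes is $o(1)$.

*Step 2: G4 and G6.* W.h.p. at most $CLT=o(n^{\eta/2})$ neurons have fired before $\zeta$. By part (c) of the Lemma, the spike intensity of patch $m$ is then at least $n^{1-\hat F_m-\eta}$ whenever $\hat F_m\le1-\eta$. The integral of the intensity up to $\zeta$ has mean at most $CLT$, so w.h.p. it is at most $n^\eta$. Hence w.h.p.

$$\int_0^\zeta n^{1-\hat F_m}\,dt\le n^{2\eta}+Tn^{\eta}<n^{3\eta},$$

and G4 does not fail. By G4, the time before $\zeta$ spent with $\min_m\hat F_m<1-4\eta$ is at most $Mn^{-\eta}$. The expected number of pulses ending during that time is $O(Ln^{-\eta})$, which settles G6.

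*Step 3: G5.* Let $i$ be a neuron of patch $m$ outside the launch. Let $\mathcal N^i$ be the network with the clock of $i$ removed. Its history is independent of that clock and of the synapses onto $i$. It agrees with the true history until $i$ first fires.

Suppose that the first spike of $i$ occurs at $t\le\zeta$ and violates G5. Then the clock of $i$ rings at $t$. Moreover, in $\mathcal N^i$ the history is good on $[0,t)$, the inequality in G5 fails at $t$, and $u_i(S(t-))>u_{th}$. Condition on the history of $\mathcal N^i$ and apply part (a) of the Lemma, followed by G4. The probability is at most

$$\nu\,\mathbb E\int_0^T\mathbf 1\{\text{good on }[0,t)\}\,n^{-4\eta}\Big(n^{-1}+\sum_ln^{-\hat F_l(t)}\Big)dt\le\nu\,n^{-1-4\eta}\,(T+Mn^{3\eta}).$$

The sum over all $i$ is $o(1)$. Spikes other than first spikes are excluded next.

*Step 4: G1.* Let $\mathcal N^{i,s}$ be the network in which the clock of $i$ is removed and $i$ is forced to fire at time $s$. Its history is again independent of that clock and of the synapses onto $i$. If $i$ first fires at $s$ and next at $t\le\zeta$, then $t>s+\tau_r$ almost surely, and the true history agrees with $\mathcal N^{i,s}$ on $[0,t)$.

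By G1 and G3, part (b) of the Lemma applies to $S(s-)$ and $S(t-)$. Summing over pairs of rings bounds the probability of this event by

$$\nu^2n^{-c_0}\int_0^T ds\ \mathbb E\int_{s+\tau_r}^T\mathbf 1\{\text{good on }[0,t)\}\,n^{-\hat F_m(s)/2-\hat F_m(t)/2}\,dt,$$

where the integrand refers to $\mathcal N^{i,s}$. By Cauchy–Schwarz and G4, the integral of $n^{-\hat F_m(t)/2}$ over good times is at most $(Tn^{3\eta-1})^{1/2}$. What remains depends only on the history before $s$, which is that of $\mathcal N^i$. The integral over $s$ therefore obeys the same bound. The sum over $i$ is at most $M\nu^2Tn^{3\eta-c_0}=o(1)$.

For a launched neuron we use $\mathcal N^{i,0}$ and part (a). It fires again by time $\zeta$ with probability at most $\nu n^{3\eta-1}$, and there are only $O(L)$ such neurons.

*Step 5: G2.* By G5, (13) and (10), no spike takes $x_m$ above $B$. Spikes cannot decrease $(Px)_m$. By G6, (13) and (11), each pulse end starts from a state with $\mu(Px)_m-h\ge2b$ for all $m$, and it changes this quantity by $O(1/L)$. So w.h.p. $x$ does not leave $\mathcal K$ at $\zeta$.

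The type of a neuron has no effect on the dynamics until it fires. We may therefore reveal it at that moment, as in [13]. The types of the successive new firing neurons in a patch are then independent, with probabilities $f_E,f_I$. By Hoeffding's inequality, w.h.p. every run of at most $CL$ consecutive terms among the first $CLT$ has an excitatory count within $\eta'L$ of its mean.

Let $\Delta=X_{l,E}/L-f_Ex_l$. The last bound and Step 1 give $|\Delta(0)|\le\eta'$ and, up to $\zeta$,

$$d\Delta=-\Delta\,dt+de,$$

where $e$ oscillates by at most $C\eta'$ on unit intervals. Integrating against $e^{-(t-s)}$ by parts gives $|\Delta|\le C\eta'<\eta$. This settles G2.

The history is thus w.h.p. good on $[0,T]$. Statement (i) is G1 with G2, and (iv) is Step 1. Statements (ii) and (iii) follow from G5 and Step 2, by (13). ∎

We record two consequences. In what follows, the constants multiplying $\varepsilon$ do not depend on $\varepsilon$. First, spikes and pulse ends differ in number by $O(L)$. So (iv) gives, for $T=T_n$,

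$$R_m-\frac1T\int_0^Tx_m\,dt\to0\quad\text{in probability}. \tag{14}$$

Second, let $\xi$ be a fixed linear function of $x$, let $\xi_0\ge0$, and suppose that no spike increases $\xi$ while $\xi>\xi_0$. Then

$$\xi(t)\le\xi_0+Ce^{-t}+C\varepsilon. \tag{15}$$

Indeed, start from the last time before $t$ at which $\xi$ jumped above $\xi_0$, or from 0 if there is none. From then on, (iv) gives $d\xi\le-\xi\,dt+de$, where $e$ oscillates by at most $C\varepsilon$ on unit intervals. Integrate as in Step 5.

**Analysis of the rewired network**

We prove Theorem 1. The convergence argument uses only $0\le p_{out}\le p_{in}<1$ and $p_{in}>0$. Let $\bar x=M^{-1}\sum_mx_m$ and

$$\Phi(s)=\max_{\theta\ge0}\,[\mathcal J(\theta)s-\theta h].$$

The function $\Phi$ is convex, with $\Phi(0)=0$ and $\Phi(R^*(h))=1$.

Suppose first that $p_{in}>p_{out}$. Let $x\in\mathcal K$ with $x_m\ge x_l$, and take $\theta=\theta_l(x)$. By (9),

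$$c\le F_l(x)\le J(\theta,p_{in})\,(Px)_l/p_{in},$$

so $J(\theta,p_{in})$ is bounded below by a positive constant. Using the same $\theta$ in $F_m$, and (9) again,

$$F_m(x)-F_l(x)\ge\big[J(\theta,p_{in})-J(\theta,p_{out})\big](x_m-x_l)\ge c\,(x_m-x_l).$$

By (ii), patch $m$ does not fire while $x_m-x_l>\varepsilon/c$. Apply (15) to $\xi=x_m-x_l$. After time $\log(1/\varepsilon)$, all the $x_m$ are within $C\varepsilon$ of $\bar x$. The set $\mathcal K$ is convex and permutation invariant, so it contains $\bar x\mathbf 1$, and $F_m$ is Lipschitz on it. From that time on,

$$|F_m(x)-\Phi(\bar x)|\le C\varepsilon. \tag{16}$$

If $p_{in}=p_{out}$, then $F_m(x)=\Phi(\bar x)$ at all times.

By (16), (ii) and the convexity of $\Phi$, no patch fires while $\bar x>R^*+C\varepsilon$. Restarting (15), we get $\bar x\le R^*+C\varepsilon$ after a further time $\log(1/\varepsilon)$. By (16) and (iii), we also have $\bar x\ge R^*-C\varepsilon$ from then on, outside a set of times of measure $\varepsilon$. Now (14) gives $\bar R\to R^*$, and also $R_m\to R^*$ if $p_{in}>p_{out}$.

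If $p_{in}=p_{out}$, the neurons outside the launch are exchangeable. Given their number, those that fire form a uniformly random subset. This number diverges and no neuron fires twice, so each patch emits a fraction $1/M+o(1)$ of the spikes. Again $R_m\to R^*$.

It remains to prove monotonicity. For $P_r>0$ and $\theta>0$, (8) gives

$$\frac{\partial\mathcal J}{\partial P_r}=(M-1)P_c\,\big[\partial_qJ(\theta,p_{in})-\partial_qJ(\theta,p_{out})\big]>0,$$

and in the same way $\partial\mathcal J'/\partial P_r>0$. The function $\mathcal J$ is strictly concave with a positive maximizer $\theta^*$. Hence both $\max\mathcal J$ and $\theta^*$ increase strictly with $P_r$. The minimizer in (2) is unique at $h=0$, so the envelope theorem gives $dR^*/dh=\theta^*/\mathcal J(\theta^*)=\theta^*R^*$ there. ∎

**Optimization over architectures**

We prove Theorem 2.

*Part (a).* Maximizing each term of (6) separately gives $F_m(x)\le\sum_l\Gamma(P_{ml})x_l$. Averaging over time, with (iii) and (14), proves the first inequality in (4). By (9), every row and column sum of the matrix $(\Gamma(P_{ml}))$ is at most $d\,\Gamma(p)$. It is strictly smaller if that row or column of $P$ has an entry in $(0,p)$. Summing the first inequality over $m$ gives the claims about $\bar R$. Applying it to a row with such an entry gives the claim about $\max_mR_m$.

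*Part (b).* Each module is a separate network of $d$ patches with $p_{in}=p_{out}=p$. The preceding subsection gives $R_m\to1/[d\,\Gamma(p)]$.

*Parts (c) and (d).* Put $z=\Gamma(p)x$ and $|z|=\sum_mz_m$. Then $F_m=(Az)_m$. By (14), $M\Gamma(p)\bar R$ is asymptotically the time average of $|z|$. We use the quadratic Lyapunov function familiar from symmetric threshold-linear networks [23]:

$$H(z)=\tfrac12\,z\cdot Az-|z|,\qquad D(z)=z\cdot(Az-\mathbf 1)=2H(z)+|z| .$$

Up to $O(L^{-2})$, a spike in patch $m$ changes $H$ by $\Gamma(p)(F_m-1)/L$, and a pulse end changes it by the opposite amount. There are at most $CL$ events per unit time. Applying (ii) to spikes and (iv) to pulse ends gives

$$H(z(t))-H(z(s))\le-\int_s^tD(z)\,dr+C\varepsilon\,(1+t-s). \tag{17}$$

The Motzkin–Straus theorem [17] states that $z\cdot Az\ge|z|^2/\alpha$ for all $z\ge0$, when $A$ is the identity plus the adjacency matrix of a graph with independence number $\alpha$. Thus $D\ge|z|^2/\alpha-|z|$. Average (17) over $[0,T]$ and apply Jensen's inequality. The time average of $|z|$ is at most $\alpha+C\varepsilon+o(1)$, which proves (5).

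For lower bounds, call $z\ge0$ an *equilibrium* if $Az\ge\mathbf 1$ and $D(z)=0$. Then $(Az)_m=1$ on the support of $z$, and $H(z)=-|z|/2$. Two equilibria $z,z'$ with the same support satisfy $|z|=z\cdot Az'=|z'|$. So $H$ takes finitely many values on equilibria.

The indicator of a largest independent set is an equilibrium with $H=-\alpha/2$. This is the global minimum, since $H\ge|z|^2/(2\alpha)-|z|$. For a launch $z^0$, there is therefore a largest equilibrium value $H_1\le H(z^0)$. We claim that

$$\frac1T\int_0^T|z|\,dt\ge-2H_1-o(1)\quad\text{in probability}. \tag{18}$$

Choose $H_2>H(z^0)$ so that $(H_1,H_2]$ contains no equilibrium value, and let $0<2\kappa<H_2-H_1$. By compactness there is $c_\kappa>0$ such that, for all small $\varepsilon$, we have $D\ge c_\kappa$ on

$$\{z\in\Gamma(p)\mathcal K:\ Az\ge(1-\varepsilon)\mathbf 1,\ \ H_1+\kappa\le H(z)\le H_2\}.$$

Consider a time interval $[s,t]$ during which $H\in[H_1+\kappa,H_2]$. For small $\varepsilon$, (17) and (iii) give

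$$H(z(t))-H(z(s))\le-\tfrac12c_\kappa(t-s)+C\varepsilon .$$

The jumps of $H$ are $O(1/L)$. Hence $H$ never reaches $H_2$, is below $H_1+\kappa$ within a bounded time, and never exceeds $H_1+2\kappa$ afterwards. By (iii), $D\ge-C\varepsilon$ outside a set of times of measure $\varepsilon$. Since $|z|=D-2H$, letting $\varepsilon$ and then $\kappa$ tend to 0 proves (18).

Launching at the indicator of a largest independent set gives $-2H_1=\alpha$. This completes (c).

For (d), let $z\ge0$ satisfy $Az=\mathbf 1$. Summing the coordinates gives $|z|=M/d$, so $H(z)=-M/(2d)$. As $P$ is not modular, some connected component of the graph is not a clique. That component contains a patch $m$ with $z_m>0$. The closed neighborhood of $m$ is not a clique, for otherwise, by regularity, it would be the whole component. So $m$ has two neighbors $l,l'$ that are not connected.

Let $v$ have entries $+1$ at $l$ and $l'$, $-1$ at $m$, and 0 elsewhere. Then $v\cdot Av=3-4=-1$. For all small $s>0$, the state $z+sv$ is a launch, and

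$$H(z+sv)=-\frac M{2d}-\frac{s^2}2<-\frac M{2d}.$$

In particular $\alpha>M/d$. By (18), the time average of the total activity from this launch is asymptotically at least the smallest equilibrium value of $|z|$ above $M/d$. That value depends only on $A$, which proves (d). ∎

For the stability statement we use Füredi's theorem [24, Corollary 2]. It says that a $K_{\alpha+1}$-free graph with at most $t$ fewer edges than the Turán graph can be made complete multipartite by changing at most $3t$ edges. The complement of our graph is $K_{\alpha+1}$-free and has $(M^2-Md)/2$ edges. The Turán graph has at most $(1-1/\alpha)M^2/2$ edges. If $\alpha\le(1+\beta)M/d$, we may thus take $t\le\beta Md/2$. Each edge corresponds to two entries of $P$, so at most $3\beta Md$ entries change.

**Costs on the cortical sheet**

We prove the Corollary. Since $P_{ml}\le p$, the mean length of a neuron's synapses is smallest when it innervates the nearest patches at density $p$. As $G\to\infty$, these fill a disc of radius $r=1/(k\sqrt\pi)$, and the mean length tends to $2r/3$. This is the lower bound for the wiring cost. Multiplying it by $R_{\min}$ and by the number of synapses gives the lower bound for the spike-transmission cost.

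The mean distance between two uniform points of a unit square is

$$\frac{2+\sqrt2+5\log(1+\sqrt2)}{15}\approx0.5214.$$

The wiring ratio of square modules is this number times $3\sqrt\pi/2$, or about 1.386. Their firing ratio is 1 in every patch, by Theorem 2(b).

For discs, an independent set is a set of grid points at mutual distances greater than $r$. It corresponds to a packing of discs of radius $r/2$. The greatest density of such a packing in the plane is $\pi/\sqrt{12}$, attained by the hexagonal lattice [25]. Hence $\alpha\pi r^2/4\to\pi/\sqrt{12}$. By Theorem 2(c), the worst firing ratio is $\alpha d/M\to2\pi/\sqrt3$.

Rates are uniform across patches for modules, and wire lengths are uniform for discs. In both cases the spike-transmission ratio is therefore the product of the other two. ∎
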